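# When the Trial Comes First: What a Trial Must Report to Debias Later Observational Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-step estimators of heterogeneous treatment effects fit a model to confounded observational data and then correct it on a small randomized trial. In drug development, the data arrive in the opposite order, and later analysts often see only what the trial has reported. We ask how much a trial must report for the correction to remain possible. We study the linear-head model of Hatt et al. (2022) with $d$ Gaussian features, an $s$-sparse bias, and $n<d$ patients per arm. Up to logarithmic factors, we determine the minimax error over all reports of $B\ge n$ bits. One of two simple reports is always optimal: an $n$-bit table of marginal associations, or the raw records of about $B/d$ patients. When outcomes are well predictable, matching the original order therefore requires about $nd$ bits, the size of the whole trial. In the original order, the trial discloses only about $s$ bits. The obstruction ends sharply at $n=d$. If the representation is itself learned later from a rich class, raw records are optimal even at low signal-to-noise ratio.

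## 1. Introduction

Randomized trials are unconfounded but small, whereas observational studies are large but confounded. Hatt et al. (2022) combine the two in an algorithm called CorNet. Its first step learns a representation and two confounded hypotheses from the observational data. Its second step uses the trial to learn a sparse bias function. They remark that the datasets never need to be merged, since only the fitted observational model has to be passed on.

This presumes that the observational study goes first. Yet in their motivating application, the trial precedes approval of the drug and the observational data are collected afterwards. The trial must then decide what to report before the model to be corrected exists. This raises a question that, to our knowledge, has not been studied: *can the two steps be run in chronological order, and what must the trial report for this?*

One might expect a short report to be enough. The bias has $s$ nonzero entries, and the whole model has $d$ coefficients per arm. We show that this expectation fails for small trials. Let $\alpha$ bound the norm of the hypotheses and let $\sigma^2$ be the noise variance. In the original order, the error is about $\sigma^2s/n$. If the trial goes first and reports $B$ bits, the best possible error is about $\sigma^2s/n_{\rm eff}$, where

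$$
n_{\rm eff}=\max\Big\{\underbrace{n\,\sigma^2/\alpha^2}_{\text{marginal table}},\ \underbrace{\min(n,\,B/d)}_{\text{raw records}}\Big\},
$$

and the second entry is available only once $B$ exceeds about $sd$.

Our **contributions** are as follows.

1. We prove a lower bound for every trial report, however it is computed (Theorem 1). It holds even if the trial knows the representation and the observational study is infinite.
2. We match it, up to logarithmic factors, with two explicit reports (Theorem 2). This gives the cost of reversing the steps, a consequence for differential privacy, and a threshold at $n=d$.
3. We show that no summary improves on raw records by more than a logarithmic factor when a rich representation is learned after the trial (Theorem 6).

| Question | Answer, up to logarithms | Details in |
|---|---|---|
| What should a small trial report? | A marginal table or raw records | Section 5.1 |
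| When does the order of the steps matter? | When $n<d$ and $\alpha\gg\sigma$ | Section 5.2 |
| What if the representation is learned later? | Raw records are optimal | Section 5.3 |

*Table 1: Overview of the results.*

## 2. Related Work

We discuss three lines of work: combining data sources, learning from summaries, and lower bounds under communication constraints.

**(i) Combining observational and randomized data.** Kallus et al. (2018) and Hatt et al. (2022) correct an observational model on trial data. Bastani (2021) and Li et al. (2022a) analyze sparse corrections in high dimensions. Recent fusion methods, such as that of Jung and Yang (2026), also evaluate observational predictions on individual trial patients.

*Difference to this work:* These methods access the trial records after the observational model has been fitted. We quantify the value of that access.

**(ii) Learning from summaries.** In fixed dimension, combining study-level estimates loses no asymptotic efficiency (Lin and Zeng, 2010). In high dimensions, Cai et al. (2022) retain efficiency by sharing $d\times d$ Hessians. Closest to our upper bounds, Li et al. (2022b) show that regression from marginal statistics and a proxy covariance matrix incurs a loss that grows with the signal strength.

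*Difference to this work:* These papers fix the form of the summary. We show that a signal-dependent loss persists for every summary much shorter than the data.

**(iii) Communication constraints.** Our problem is one of coding with side information at the receiver (Wyner and Ziv, 1976). Lower bounds for distributed estimation (Zhang et al., 2013; Braverman et al., 2016) demand up to about $d$ bits per site. Larger requirements are known for linear prediction in streams (Dagan et al., 2019) and for tasks with many rare subpopulations, where Brown et al. (2021) prove an $\Omega(nd)$ bound. Theorem 6 is close in spirit to the latter. The last step of our main proof uses Gaussian strong data processing, as in work on distributed correlation estimation (Hadar et al., 2019; Sahasranand and Tyagi, 2021; Rahmani et al., 2024).

*Difference to this work:* We obtain a requirement of about $nd$ bits in Gaussian linear regression with a single sender. Unlike in correlation estimation, that sender holds both covariates and outcomes, and may use the outcomes to choose what to describe. Handling this choice is the main difficulty.

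## 3. Preliminaries

### 3.1 Problem Setup

We use the data-generating model behind CorNet. A patient with covariates $X$ has features $Z=\phi^\ast(X)\in\mathbb R^d$. The trial data $\mathcal D^{\rm Unc}$ consist of $n$ independent patients in each arm $t\in\{0,1\}$, with outcomes

$$
Y=Z^\top w_t^u+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2)\ \text{independent of } X .
$$

Observational outcomes follow the same model with confounded hypotheses $w_t^c$. The bias is $\delta_t=w_t^u-w_t^c$. The conditional average treatment effect is $\tau(X)=Z^\top(w_1^u-w_0^u)$. An estimate is judged by

$$
\epsilon_{\rm PEHE}(\hat\tau)=\mathbb E_X\big[(\hat\tau(X)-\tau(X))^2\big].
$$

### 3.2 Assumptions

**Assumption 1** (Model). The representation is known to both sites, and $Z\sim\mathcal N(0,I_d)$ in the trial and in the target population. For both arms, $\|w_t^c\|\le\alpha$, $\|w_t^u\|\le\alpha$, and $\delta_t$ has at most $s\le d$ nonzero entries. The values $s$ and $\alpha\ge\sigma>0$ are known.

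Under Assumption 1 we identify each patient's covariates with $Z$.

**Assumption 2** (Small trial). For a fixed $\eta\in(0,1)$ and a sufficiently large constant $C_\eta$, we have $s\ge3$ and $C_\eta s\log d\le n\le(1-\eta)d$.

This is the regime for which the sparse second step of CorNet was designed.

### 3.3 Notation

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural, $I(\cdot\,;\cdot)$ is mutual information, and $L=\log(d\alpha/\sigma)$. The positive constants $c,C$ depend at most on $\eta$ and may change between occurrences. The symbols $\tilde{\mathcal O}$ and $\tilde\Omega$ hide logarithmic factors.

## 4. Reversing the Two-Step Procedure

### 4.1 Formalizing the Trial Report

A *trial-first procedure* has two steps.

**Step 1.** The trial releases a report $M$ drawn from a law $Q(\cdot\mid\mathcal D^{\rm Unc})$.

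**Step 2.** An analyst computes $\hat\tau$, possibly at random, from $M$ and the observational study.

We say that the report has *size at most $B$* if there is a fixed law $Q_0$ with

$$
{\rm KL}\big(Q(\cdot\mid\mathcal D)\,\|\,Q_0\big)\le B\quad\text{for every dataset }\mathcal D .
$$

This implies $I(\mathcal D;M)\le B$ under any law of $\mathcal D$. A string of $B$ bits has size at most $B$, even when it comes with a public random seed. Our lower bounds hold for this general notion, while our upper bounds use plain bit strings.

For lower bounds, we hand the analyst the exact hypotheses $w_0^c,w_1^c$. In the model above, an observational sample of any size can be simulated from them. Let $\mathcal R(B)$ be the infimum of all $\epsilon$ for which some such procedure of size at most $B$ achieves $\epsilon_{\rm PEHE}\le\epsilon$ with probability at least $0.9$, for all parameters allowed by Assumption 1.

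For upper bounds, we only require estimates $\hat w_t^c$ that are independent of the trial. We condition on them and write $\epsilon_{\rm Conf}=\sum_t\|\hat w_t^c-w_t^c\|^2$.

### 4.2 Two Natural Reports

Both reports treat each arm separately.

**Marginal table.** Let $\lambda=C_1\alpha\sqrt{\log(d)/n}$ for a large constant $C_1$. The trial computes $\bar w=n^{-1}\sum_iZ_iY_i$. It rounds each entry toward zero to a multiple of $2\lambda$ and reports the result $\tilde w$. The analyst estimates $w_j^u$ by the point of $[\tilde w_j-3\lambda,\tilde w_j+3\lambda]$ closest to $\hat w_j^c$.

**Raw records.** The trial reports the rounded features $\tilde{\mathbf Z}$ and outcomes $\tilde{\mathbf Y}$ of $k$ patients. The analyst returns $\hat w^c+\hat\delta$, where $\hat\delta$ minimizes $\|\tilde{\mathbf Y}-\tilde{\mathbf Z}(\hat w^c+\delta')\|$ over $s$-sparse vectors $\delta'$.

## 5. Finite Sample Learning Bounds

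### 5.1 Main Result

**Theorem 1** (Lower bound for every report). *Under Assumptions 1 and 2, for every $B>0$,*

$$
\mathcal R(B)\ \ge\ c\,s\,\min\Big\{\frac{\alpha^2}{n},\ \frac{\sigma^2}{\min(n,B/d)}\Big\}.
$$

*Moreover, if $B\le c\,sd$, then $\mathcal R(B)\ge c\,s\alpha^2/n$, however small $\sigma$ is.*

*Proof.* See Appendix B.

**Theorem 2** (Matching upper bounds). *Under Assumptions 1 and 2, each of the following bounds holds with probability at least $0.9$.*

*(i) The marginal table can be encoded in $n$ bits and gives*

$$
\epsilon_{\rm PEHE}\le C\Big(\epsilon_{\rm Conf}+\frac{\alpha^2s\log d}{n}\Big).
$$

*(ii) For $Cs\log d\le k\le n$, the raw records can be encoded in $CkdL$ bits and give*

$$
\epsilon_{\rm PEHE}\le C\Big(\epsilon_{\rm Conf}+\frac{\sigma^2s\log d}{k}\Big).
$$

*Proof.* See Appendix C.

For $n\le B\le csd$ and for $B\ge CsdL\log d$, the two theorems determine $\mathcal R(B)$ within a factor $CL\log d$. The transition between these ranges is located within the same factor. We draw three conclusions.

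**(i) There is a long plateau.** The $n$-bit table is optimal, within a factor $C\log d$, among all reports of size up to $c\,d\max\{s,\ n\sigma^2/\alpha^2\}$. Within this budget, adding adjusted regressions or subgroup analyses does not improve the worst-case rate.

**(ii) The plateau forfeits covariate adjustment.** With access to the records, the observational model removes the predictable part of the outcome, leaving variance $\sigma^2$. On the plateau, the analyst pays for the total outcome variance, which is of order $\alpha^2$.

**(iii) Beyond the plateau, each effective patient costs about $d$ bits.** This is also the cost of publishing that patient's record.

### 5.2 Comparison with the Original Order

**Proposition 3** (Observational study first). *Under Assumptions 1 and 2, there is a procedure in which the observational site sends $CdL$ bits, the trial replies with $CsL$ bits, and, with probability at least $0.9$,*

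$$
\epsilon_{\rm PEHE}\le C\big(\epsilon_{\rm Conf}+\sigma^2s\log(d)/n\big).\tag{1}
$$

*Proof.* See Appendix C.

**Corollary 4** (Cost of reversing the steps). *Let Assumptions 1 and 2 hold.*

*(i) Let $K\ge1$ and $\alpha^2/\sigma^2\ge CK\log d$. Then $\mathcal R(B)\le K\sigma^2s\log(d)/n$ requires $B\ge c\,nd/(K\log d)$.*

*(ii) An $\varepsilon_{\rm DP}$-differentially private report, of any length, cannot guarantee an error below $c\,s\alpha^2/n$ if $\varepsilon_{\rm DP}\le c\,d\max\{s/n,\ \sigma^2/\alpha^2\}$.*

*Proof.* In (i), the first entry of the minimum in Theorem 1 is too large, so the target must be met through the second. For (ii), group privacy over the $2n$ patients shows that the report has size at most $2n\varepsilon_{\rm DP}$. Now apply Theorem 1. ∎

The restriction $n\le(1-\eta)d$ cannot be relaxed past $n=d$.

**Proposition 5** (Larger trials). *Let Assumption 1 hold, with $s\ge1$, $d\ge C$ and $n\ge(1+\eta)d$. Then a trial-first report of $Cd\log(n\alpha/\sigma)$ bits achieves (1) with probability at least $0.9$.*

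*Proof.* See Appendix C.

Thus, for well-predictable outcomes, the required report grows to about $d^2$ bits just below $n=d$. Just above, about $d$ bits suffice.

| Order and trial size | Trial discloses | Error |
|---|---|---|
| Observational first, $n\le(1-\eta)d$ | $s$ | $\sigma^2s/n$ |
| Trial first, $n\le(1-\eta)d$, table | $n$ | $\alpha^2s/n$ |
| Trial first, $n\le(1-\eta)d$, $k\gtrsim s$ records | $kd$ | $\sigma^2s/k$ |
| Trial first, $n\ge(1+\eta)d$ | $d$ | $\sigma^2s/n$ |

*Table 2: Bits and errors, omitting logarithmic factors and $\epsilon_{\rm Conf}$.*

### 5.3 Representations Learned after the Trial

The marginal table requires the trial to know the features. In CorNet they are learned from the observational data, so we also consider a model in which the trial knows only their class $\Phi$.

Let $X$ be uniform on $\{0,1\}^{d_x}$. Let $\Phi$ consist of scalar representations with values in $\{-1,1\}$, and let $|w_t^c|,|w_t^u|\le\sigma$. The analyst is given $\phi^\ast$ and $w^c$. Write $\mathcal R_\Phi(B)$ for the resulting minimax error.

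We call $\Phi$ *rich* if it supports a random $\phi$ whose values at any $2n$ distinct points are independent uniform signs. One example is the first bit of a random polynomial of degree less than $2n$ over $\mathbb F_{2^{d_x}}$, read as a sign. By Horner's rule, it is computed by a Boolean circuit, and hence a ReLU network, with $\mathcal O(nd_x^2)$ units.

**Theorem 6** (Learned representation). *If $\Phi$ is rich, $10\le n\le2^{d_x/4}$ and $B\ge d_x$, then*

$$
\frac{c\,\sigma^2}{\min(n,B/d_x)\,\log n}\ \le\ \mathcal R_\Phi(B)\ \le\ \frac{C\sigma^2}{\min(n,B/d_x)} .
$$

*The upper bound is attained by raw records.*

*Proof.* See Appendix D.

A trial that was told $\phi^\ast$ would reach the error $\sigma^2/n$ by publishing two numbers. Here the trial may be exponentially larger than the covariate dimension, and the signal is no larger than the noise.

## 6. Discussion

The two-step procedure avoids merging datasets only in one order. If the observational model comes first, the trial discloses $\tilde{\mathcal O}(s)$ bits. If a small trial comes first, the same accuracy can require $\tilde\Omega(nd)$ bits. A richer reporting template cannot close this gap. Keeping the records available for one later query does close it, as Proposition 3 shows.

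Our results are worst-case statements, and the matching upper bounds use isotropic Gaussian features without covariate shift. The lower bounds measure the information in a report, and do not assert that particular patients can be identified from it. We leave open the exact logarithmic factors, reports shorter than $n$ bits, and the critical window $n=(1+o(1))d$.

## Appendix A. Auxiliary Results

For a random vector or matrix $W$ and a random element $\mathcal C$, define

$$
\mathsf D(W\mid\mathcal C)=\mathbb E\,{\rm KL}\big(P_{W\mid\mathcal C}\,\|\,\text{standard Gaussian}\big).
$$

This quantity is unchanged by $\mathcal C$-measurable orthogonal transformations of $W$. We use the following standard facts.

**(F1)** $\mathsf D(W\mid\mathcal C,\mathcal C')=\mathsf D(W\mid\mathcal C)+I(W;\mathcal C'\mid\mathcal C)$.

**(F2)** If $W=(W_0,W_1,\dots,W_m)$, then $\sum_{j=1}^m\mathsf D(W_j\mid W_0,\mathcal C)\le\mathsf D(W\mid\mathcal C)$. This follows from the chain rule and (F1). The partition may depend on $\mathcal C$.

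**(F3)** If $G$ is standard Gaussian and independent of $(W,\mathcal C)$, then for $\lambda\in[0,1]$,

$$
\mathsf D(\sqrt\lambda\,W+\sqrt{1-\lambda}\,G\mid\mathcal C)\le\lambda\,\mathsf D(W\mid\mathcal C).
$$

This is entropy decay along the Ornstein–Uhlenbeck semigroup (Bakry et al., 2014, Chapter 5).

**(F4)** (Donsker–Varadhan) $\mathbb E_Pf\le{\rm KL}(P\|Q)+\log\mathbb E_Qe^f$.

**(F5)** (Fano; see Duchi and Wainwright, 2013) If every ball of radius $t$ has probability at most $\pi$ under the law of $u$, then

$$
\mathbb P(\|\hat u-u\|\le t)\le\frac{I(u;\hat u)+\log2}{\log(1/\pi)} .
$$

**(F6)** (Davidson and Szarek, 2001) Let $G$ be a standard Gaussian $N\times k$ matrix with $k\le N$. Then $\mathbb E\|G\|\le\sqrt N+\sqrt k$. Its least singular value is at least $\sqrt N-\sqrt k-t$ with probability at least $1-e^{-t^2/2}$.

## Appendix B. Proof of Theorem 1

We first study an auxiliary problem. The sender knows the design and a noisy outcome vector, while the receiver also knows a second outcome vector, which may be far less noisy. We then embed this problem in the trial.

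### B.1 A Problem with Two Outcome Vectors

Let $3\le s\le n$ and $p=qs$ for a positive integer $q$. Split $\{1,\dots,p\}$ into $s$ blocks of size $q$. Let $S$ contain one uniform index from each block, chosen independently. Let $\delta\in\mathbb R^p$ have independent $\mathcal N(0,\nu^2)$ entries on $S$ and zeros elsewhere.

Let $V\in\mathbb R^{n\times p}$ and $g,z\in\mathbb R^n$ be standard Gaussian, independent of each other and of $\delta$. Set

$$
y=V\delta+a\,g,\qquad r=V\delta+\tilde\sigma z .
$$

A report $M$ of size at most $B$ is generated from $(V,y)$. An estimate $\hat\delta$ is computed from $(M,y,r)$.

**Lemma 7.** *There is a universal $\gamma\in(0,1)$ with the following property. Suppose that $\nu^2\le\gamma^2a^2/n$, and that*

$$
B\le\gamma^2sp\qquad\text{or}\qquad\nu^2\le\frac{\gamma^2\tilde\sigma^2}{\min(n,B/p)}.\tag{2}
$$

*Then $\mathbb P(\|\hat\delta-\delta\|^2\le\gamma^2s\nu^2)\le1/2$.*

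*Proof.* **Step 1: isolating a part of $\delta$ that the sender cannot see.** We split the Gaussian noise, in a manner similar to the measure decomposition of Bauerschmidt and Bodineau (2019).

Given $S$, draw independent vectors $\omega$ and $\zeta$ supported on $S$, with independent centered Gaussian entries of variance $2\nu^2$ and $\nu^2/2$, respectively. Put $\delta=\omega/2+\zeta$. Then $\delta$ has the required law. Given $S$, the vector $\omega-\delta$ is independent of $\delta$ and has variance $\nu^2$ in each coordinate of $S$.

Let $V_S$ be the columns of $V$ in $S$, and let $\mathcal G=\{\nu^2\|V_S\|^2\le a^2/2\}$. We replace the definition of $y$ by

$$
y\mid(V,\omega,\zeta)\ \sim\ \mathcal N\big(V\omega,\ a^2I_n-\mathbf 1_{\mathcal G}\,\nu^2V_SV_S^\top\big).\tag{3}
$$

On $\mathcal G$, the law of $y$ given $(V,\delta)$ is still $\mathcal N(V\delta,a^2I_n)$. By (F6) and Markov's inequality,

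$$
\mathbb P(\mathcal G^c)\le2\sqrt{2n}\,\nu/a\le3\gamma .
$$

So this replacement changes the probability in the lemma by at most $3\gamma$. We work with (3) from now on. The $s$ nonzero values of $\zeta$, listed by block, are now independent of $(V,\omega,y,M)$.

Let $x_i\in[0,1/2]$ be the eigenvalues of $\mathbf 1_{\mathcal G}\nu^2V_SV_S^\top/a^2$. Compare (3) with $\mathcal N(0,a^2I_n)$ and use $-x-\log(1-x)\le x$ on $[0,1/2]$. This gives

$$
I_0:=I(V,\omega;y)\le\frac{\mathbb E\|V\omega\|^2}{2a^2}+\frac12\,\mathbb E\sum_ix_i\le\frac{3ns\nu^2}{2a^2}\le2\gamma^2s.
$$

Since $V$ and $\omega$ are independent, we also have

$$
I(V;y)+I(\omega;V,y)=I_0.\tag{4}
$$

**Step 2: the report cannot concentrate on the relevant columns.** The sender has some information about $S$, so we cannot simply average over columns. We average over posterior replicas instead.

Let $m=\lceil\gamma q\rceil$ and $\omega_1=\omega$. Using fresh randomness, draw $\omega_2,\dots,\omega_m$ from the law of $\omega$ given $(V,y)$. Write $\Omega=(\omega_1,\dots,\omega_m)$. Given $(V,y)$, the variables $M,\omega_1,\dots,\omega_m$ are independent, and the $\omega_j$ are identically distributed. Hence, by (F1) and (4),

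$$
\mathsf D(V\mid y,M,\Omega)\le I(V;y)+I(V;M\mid y)+\sum_{j=1}^mI(V;\omega_j\mid y)\le B+mI_0.\tag{5}
$$

Let $S_j$ be the support of $\omega_j$, and let $S_j'=S_j\setminus\bigcup_{i\ne j}S_i$. The set $H=\bigcup_{j\ge2}S_j$ occupies at most a fraction $\gamma$ of each block. If $S_1$ were independent of $H$, we would have

$$
\mathbb Ee^{|S_1\cap H|}\le(1+(e-1)\gamma)^s\le e^{2\gamma s}.
$$

By data processing, $I(S_1;H)\le I(\omega;V,y)\le I_0$. Therefore (F4) gives $\mathbb E|S_1\cap H|\le I_0+2\gamma s\le4\gamma s$.

Put $\ell=\lceil s/2\rceil\ge2$ and $\mathcal A=\{|S_1'|>\ell\}$. Since $s-\ell\ge s/3$, Markov's inequality gives $\mathbb P(\mathcal A^c)\le12\gamma$.

If $|S_j'|>\ell$, let $E_j$ be the space of vectors that are supported on the first $\ell+1$ indices of $S_j'$ and are orthogonal to $\omega_j$. This space has dimension $\ell$. Otherwise let $E_j=\{0\}$. The spaces $E_j$ are mutually orthogonal. Let $F$ be the orthogonal complement of their sum.

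For a subspace $E$, write $V_E$ for $V$ multiplied by an orthonormal basis of $E$, chosen as a function of $E$. Set $\mathcal C=(V_F,y,M,\Omega)$. By (F2) and (5),

$$
\sum_{j=1}^m\mathsf D(V_{E_j}\mid\mathcal C)\le B+mI_0 .
$$

The replicas are exchangeable, so all terms in this sum are equal. Consequently,

$$
\mathsf D(V_{E_1}\mid\mathcal C)\le\frac Bm+I_0\le\frac{sB}{\gamma p}+2\gamma^2s.\tag{6}
$$

**Step 3: the receiver learns little about the component in $E_1$.** Let $\Pi$ be the orthogonal projection onto $E_1$, and let $\zeta'=\zeta-\Pi\zeta$. Both $\omega$ and $\zeta'$ lie in $F$. Indeed, they are orthogonal to $E_1$ by construction, and their supports avoid $S_j'$ for $j\ge2$. In particular, $\Pi\delta=\Pi\zeta$.

On $\mathcal A$, let $W=V_{E_1}$, and write the coordinates of $\Pi\zeta$ in the chosen basis as $\rho u$. Here $u$ is uniform on the unit sphere of $\mathbb R^\ell$, and $\rho^2\sim(\nu^2/2)\chi^2_\ell$. On $\mathcal A^c$, draw $\rho$ and $u$ afresh from these laws, and let $W$ be a fresh standard Gaussian $n\times\ell$ matrix. Then:

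- The bound (6) holds for $\mathsf D(W\mid\mathcal C)$.
- The four objects $\rho$, $u$, $z$ and $(W,\mathcal C)$ are independent.
- Given $\mathcal C$, the vector $\zeta'$ is independent of $(W,\rho,u,z)$.

Put $r'=\rho Wu+\tilde\sigma z$. On $\mathcal A$ we have $r=V(\omega/2+\zeta')+r'$, and the first summand is a function of $(\mathcal C,\zeta')$. Let $\hat u$ be the coordinate vector of $\Pi\hat\delta/\rho$ on $\mathcal A$, and zero otherwise. It follows that

$$
I(u;\hat u)\le J:=I(u;r'\mid\rho,\mathcal C),\qquad\|\hat\delta-\delta\|\ge\rho\,\|\hat u-u\|\ \text{ on }\mathcal A.\tag{7}
$$

To bound $J$, take an independent Haar orthogonal $\ell\times\ell$ matrix $O$ and apply (F2) to the columns of $WO$. Each column of $O$ has the law of $u$, so

$$
\mathsf D(Wu\mid u,\mathcal C)\le\mathsf D(W\mid\mathcal C)/\ell .
$$

Now use (F1), then (F3) conditionally on $\rho$, and then (6):

$$
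J\le\mathsf D\Big(\frac{r'}{\sqrt{\rho^2+\tilde\sigma^2}}\,\Big|\,u,\rho,\mathcal C\Big)
\le\mathbb E\Big[\frac{\rho^2}{\rho^2+\tilde\sigma^2}\Big]\frac{\mathsf D(W\mid\mathcal C)}{\ell}
\le\min\Big\{1,\frac{s\nu^2}{\tilde\sigma^2}\Big\}\frac{2B}{\gamma p}+4\gamma^2.\tag{8}
$$

We may also reveal $W$. Since $\mathbb E\|W\|_F^2\le\mathbb E\|V_S\|_F^2+n\ell\le2ns$, this gives

$$
J\le I(u;r'\mid W,\rho,\mathcal C)\le\frac{\mathbb E\|\rho Wu\|^2}{2\tilde\sigma^2}\le\frac{ns\nu^2}{2\tilde\sigma^2}.\tag{9}
$$

Under (2), at least one of the inequalities $B\le\gamma^2sp$, $\nu^2\le\gamma^2\tilde\sigma^2p/B$ and $\nu^2\le\gamma^2\tilde\sigma^2/n$ holds. Using (8) in the first two cases and (9) in the third, we obtain $J\le6\gamma s$.

**Step 4: conclusion.** A ball of radius $1/16$ meets the unit sphere within a cap of angle $\arcsin(1/16)$. Such a cap has measure at most $16^{-(\ell-1)}$. Since $\ell-1\ge\max(1,s/4)$, (F5) gives

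$$
\mathbb P(\|\hat u-u\|\le1/16)\le\frac{6\gamma s+\log2}{(\ell-1)\log16}\le\frac14+9\gamma .
$$

The Chernoff bound $\mathbb P(\chi_\ell^2\le x\ell)\le(ex)^{\ell/2}$ gives $\mathbb P(\rho^2\le256\gamma^2s\nu^2)\le1024e\gamma^2$ for small $\gamma$. By (7), the probability in the lemma is at most

$$
3\gamma+12\gamma+\tfrac14+9\gamma+1024e\gamma^2 .
$$

This is at most $1/2$ for a small universal $\gamma$. ∎

### B.2 Embedding in the Trial

The idea is that a dense confounded hypothesis acts as noise for the trial, but is known to the analyst.

Let $p=s\lfloor\eta d/(2s)\rfloor$. Assumption 2 ensures that $d$ is large and that $\eta d/4\le p\le\eta d/2$. Put $v^2=\alpha^2/(20d)$ and $a_0=v\eta\sqrt d/8$, so that $a_0^2=\eta^2\alpha^2/1280$. Define

$$
\nu^2=\begin{cases}\gamma^2a_0^2/n,&B\le\gamma^2sp,\\[3pt]
\gamma^2\min\big\{a_0^2/n,\ \sigma^2/\min(n,B/p)\big\},&\text{otherwise.}\end{cases}
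$$

Draw $\delta$ as in Section B.1 and, independently, $w\sim\mathcal N(0,v^2I_{d-p})$. Set

$$
w_0^c=w_0^u=0,\qquad w_1^c=(w,0),\qquad w_1^u=(w,\delta).
$$

We have $\mathbb E\|w_1^u\|^2\le\alpha^2/20+s\nu^2\le\alpha^2/10$. Hence these parameters satisfy Assumption 1 with probability at least $0.9$. We extend any given procedure arbitrarily to the remaining parameters.

Write the treated design as $(U,V)$, with $U\in\mathbb R^{n\times(d-p)}$. The treated outcomes are $\mathbf Y=Uw+V\delta+\sigma\xi$, with $\xi$ standard Gaussian. Since $\sqrt{d-p}-\sqrt n\ge\eta\sqrt d/4$, (F6) shows that $UU^\top\succeq(\eta^2d/64)I_n$ with probability at least $0.9$.

Condition on such a $U$, and let $U^+=U^\top(UU^\top)^{-1}$. Then $\|a_0U^+\|\le v$. We may therefore represent

$$
w=a_0U^+g'+w',\qquad g'\sim\mathcal N(0,I_n),\qquad w'\sim\mathcal N\big(0,\ v^2I-a_0^2U^+(U^+)^\top\big),
$$

with $g'$ and $w'$ independent. Condition also on $w'$ and on the control arm. Define

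$$
y=\mathbf Y-Uw'=V\delta+(\sigma\xi+a_0g'),\qquad r=V\delta+\Big(\sigma\xi-\frac{\sigma^2}{a_0}g'\Big).
$$

The two noise vectors in parentheses are jointly Gaussian and uncorrelated, hence independent. Their coordinate variances are $a^2=\sigma^2+a_0^2\ge a_0^2$ and $\tilde\sigma^2=\sigma^2+\sigma^4/a_0^2\ge\sigma^2$.

The trial data are now a function of $(V,y)$. The difference $y-r$ determines $g'$, and hence $w_1^c$. Thus $\hat\tau$ can be computed from $(M,y,r)$. Let $\hat\delta$ be the last $p$ coordinates of $\mathbb E_X[Z\hat\tau(X)]$, or zero if $\hat\tau$ is not square integrable. By Bessel's inequality, $\|\hat\delta-\delta\|^2\le\epsilon_{\rm PEHE}(\hat\tau)$.

Lemma 7 applies. Removing the conditioning gives

$$
\mathbb P\big(\epsilon_{\rm PEHE}\le\gamma^2s\nu^2\big)\le0.5+0.1 .
$$

A procedure guaranteeing this error with probability $0.9$ under Assumption 1 would succeed under our prior with probability at least $0.81$. Hence $\mathcal R(B)\ge\gamma^2s\nu^2$. Both claims follow from $p\ge\eta d/4$. ∎

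## Appendix C. Proofs of the Upper Bounds

We treat one arm and drop its index. This suffices because $\epsilon_{\rm PEHE}\le2\sum_t\|\hat w_t^u-w_t^u\|^2$.

### C.1 Proof of Theorem 2

*(i)* Each $Z_{ij}Y_i$ is a product of Gaussians with mean $w_j^u$ and sub-exponential norm at most $C\alpha$. For large $C_1$, Bernstein's inequality and a union bound give $\|\bar w-w^u\|_\infty\le\lambda$ with probability at least $0.99$. We work on this event.

The analyst's interval contains $w_j^u$. Therefore $|\hat w_j^u-w_j^u|\le\min\{6\lambda,\ |\hat w_j^c-w_j^u|\}$. We use the first bound on the support of $\delta$ and the second elsewhere. This gives

$$
\|\hat w^u-w^u\|^2\le36s\lambda^2+\epsilon_{\rm Conf}.\tag{10}
$$

To count bits, write $\tilde w=2\lambda\kappa$ with $\kappa\in\mathbb Z^d$. If $\kappa_j\ne0$, then $|w_j^u|\ge2\lambda|\kappa_j|-\lambda\ge\lambda|\kappa_j|$. Hence

$$
\|\kappa\|_1\le\|\kappa\|^2\le\alpha^2/\lambda^2=n/(C_1^2\log d).
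$$

For large $C_1$, there are at most $(2d+1)^{n/(C_1^2\log d)}\le2^{n/2}$ such vectors. The trial reports zero if its vector violates this bound. Both arms together then take $n$ bits.

*(ii)* Round features to multiples of $\sigma/(\alpha d)$ within $[-d,d]$. Round outcomes to multiples of $\sigma/d$ within $[-\alpha d,\alpha d]$. This takes $CkdL$ bits. Let $\boldsymbol\varepsilon$ be the noise vector of the $k$ patients. Each of the following events has probability at least $0.99$.

- No value falls outside its range, by Gaussian tail bounds and $k\le d$.
- $\|\mathbf Zh\|\ge\sqrt k\,\|h\|/2$ for every $2s$-sparse $h$, by (F6) and a union bound over supports.
- The projection of $\boldsymbol\varepsilon$ onto the span of any $2s$ columns of $\tilde{\mathbf Z}$ has norm at most $C\sigma\sqrt{s\log d}$. This follows from chi-square tails and a union bound, as $\boldsymbol\varepsilon$ is independent of $\tilde{\mathbf Z}$.
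- $\|\mathbf Z(w^c-\hat w^c)\|^2\le100k\,\epsilon_{\rm Conf}$, by Markov's inequality.

On these events, $\|\mathbf Z-\tilde{\mathbf Z}\|\le(\sigma/\alpha)\sqrt{k/d}$. So $\|\tilde{\mathbf Z}h\|\ge\sqrt k\,\|h\|/4$ for every $2s$-sparse $h$. Moreover, $\tilde{\mathbf Y}-\tilde{\mathbf Z}\hat w^c=\tilde{\mathbf Z}\delta+\boldsymbol\varepsilon+b$, where

$$
b=(\tilde{\mathbf Y}-\mathbf Y)+\mathbf Z(w^c-\hat w^c)+(\mathbf Z-\tilde{\mathbf Z})(\hat w^c+\delta).
$$

Since $\|\hat w^c+\delta\|\le\alpha+\sqrt{\epsilon_{\rm Conf}}$, we have $\|b\|^2\le Ck(\epsilon_{\rm Conf}+\sigma^2/d)$.

For $h=\hat\delta-\delta$, optimality of $\hat\delta$ gives $\|\tilde{\mathbf Z}h\|^2\le2\langle\tilde{\mathbf Z}h,\boldsymbol\varepsilon+b\rangle$. Thus

$$
\sqrt k\,\|h\|/4\le C\sigma\sqrt{s\log d}+2\|b\| .
$$

Squaring and using $k\le d$ proves the claim. ∎

### C.2 Proof of Proposition 3

The observational site clips the entries of $\hat w^c$ to $[-\alpha,\alpha]$, rounds them to multiples of $\sigma/d$, and sends them. The trial runs the estimator of Theorem 2(ii) internally with $k=n$. It returns the positions and values of the nonzero entries of $\hat\delta$, clipped to $[-2\alpha,2\alpha]$ and rounded in the same way. Clipping increases neither $\|\hat w^c-w^c\|$ nor $\|\hat\delta-\delta\|$. Each rounding error has squared norm at most $\sigma^2/d\le\sigma^2/n$. ∎

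### C.3 Proof of Proposition 5

By (F6), $\mathbf Z^\top\mathbf Z\succeq cnI_d$ with probability at least $0.99$. Given such a design, each least squares coefficient is Gaussian with mean $w_j^u$ and variance at most $C\sigma^2/n$. With conditional probability at least $0.99$, all coefficients are therefore within $\lambda=C\sigma\sqrt{\log(d)/n}$ of their means.

The trial clips them to $[-\alpha,\alpha]$ and reports them as in the marginal table, with this value of $\lambda$. This takes at most $Cd\log(n\alpha/\sigma)$ bits, and (10) gives (1). ∎

## Appendix D. Proof of Theorem 6

**Upper bound.** Round outcomes to multiples of $\sigma/n$ within $[-n\sigma,n\sigma]$. A record then takes $\mathcal O(d_x)$ bits. Report $k=\min(n,\lfloor B/(Cd_x)\rfloor)$ records per arm. The analyst averages $\phi^\ast(x_i)y_i$ in each arm. By Chebyshev's inequality, the error is at most $C\sigma^2/k$ with probability at least $0.9$. If $k=0$, the estimate $\hat\tau=0$ suffices.

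**Lower bound.** Draw $\phi$ from the $2n$-wise independent family. Fix $w^c$, and take $w_0^u=0$ and $w_1^u=\pm\theta$ with $\theta\le\sigma$. An error below $\theta^2$ reveals the sign. It therefore suffices to show that the two laws of $(\phi,M)$ are within total variation distance $1/2$.

For $\theta^2=c\sigma^2/n$, this follows from Pinsker's inequality, even if $M$ contains all the data. It remains to treat $\theta^2=c\sigma^2d_x/(B\log n)$.

Condition on the control arm, whose law does not depend on the parameters. Let $\mu$ be the law of a treated sample $\mathcal D$ in which all $x_i$ and $y_i$ are independent, $x_i$ is uniform, and

$$
y_i\sim\tfrac12\mathcal N(\theta,\sigma^2)+\tfrac12\mathcal N(-\theta,\sigma^2).
$$

Extend $\mu$ to $(\mathcal D,M)$ through the report. Relative to $\mu$, the true law has density

$$
\Lambda_\pm=\prod_{i=1}^n\big(1\pm\phi(x_i)t_i\big),\qquad t_i=\tanh(\theta y_i/\sigma^2).
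$$

Let $\iota=\log(d\mu_{\mathcal D\mid M}/d\mu_{\mathcal D})$. Its mean is at most $B$, and its negative part has mean at most $1$. Let $\mathcal G$ be the event on which

- the $x_i$ are distinct,
- all $|t_i|\le\bar t:=C\theta\sqrt{\log n}/\sigma$, and
- $\iota\le50B$.

A union bound, Gaussian tails and Markov's inequality give $\mu(\mathcal G^c)\le0.1$. On $\mathcal G$ we have $\mathbb E_\phi\Lambda_\pm=1$. Hence $\mathcal G^c$ also has probability $\mu(\mathcal G^c)$ under each true law, averaged over $\phi$.

Put $g_\pm(\phi,M)=\mathbb E_\mu[\mathbf 1_{\mathcal G}\Lambda_\pm\mid M]$. Both functions have $\phi$-mean $\mu(\mathcal G\mid M)$. The total variation distance is thus at most

$$
0.1+\tfrac12\mathbb E|g_+-g_-|\le0.1+\max_\pm\big(\mathbb E_\mu{\rm Var}_\phi\,g_\pm\big)^{1/2}.\tag{11}
$$

Fix $M$. Let $\mathcal D,\mathcal D'$ be independent draws from $\mu_{\mathcal D\mid M}$, with corresponding events $\mathcal G,\mathcal G'$. Let $N$ be the number of covariate values they share if both events hold, and let $N=0$ otherwise. By $2n$-wise independence,

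$$
{\rm Var}_\phi\,g_\pm=\mathbb E\Big[\mathbf 1_{\mathcal G\cap\mathcal G'}\Big(\prod_{i,j:\,x_i=x_j'}(1+t_it_j')-1\Big)\Big]\le\mathbb E\,e^{\bar t^2N}-1 .
$$

On $\mathcal G'$, the density of $\mathcal D'$ relative to $\mu_{\mathcal D}$ is at most $e^{50B}$. So for $j\ge1$,

$$
\mathbb P(N\ge j)\le e^{50B}\binom nj\big(n2^{-d_x}\big)^j\le e^{50B}\,2^{-jd_x/2}.
$$

With $j_0=\lceil150B/d_x\rceil$, this gives $\mathbb P(N\ge j_0+j)\le4^{-j}$ for all $j\ge0$. Consequently, $\mathbb Ee^{\bar t^2N}-1\le C\bar t^2j_0$ whenever $\bar t^2j_0\le1$. For $\theta^2=c\sigma^2d_x/(B\log n)$ with $c$ small enough, the right side of (11) is at most $1/2$. ∎
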